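# Cardinality Bundling versus Mixed Bundling in Symmetric Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much profit a vendor of $J$ goods can lose by charging for the size of a bundle rather than for its contents. We consider symmetric markets: there are finitely many consumer types, all rankings of the goods are equally likely within each type, costs depend only on bundle size, and each consumer buys at most one bundle. We prove that the worst-case ratio of mixed bundling profit to cardinality bundling profit is $\exp(J^{1/2+o(1)})$. The upper bound, $\exp((1+o(1))\sqrt{J\ln J})$, holds whenever consumers weakly gain from exchanging a good for a better-ranked one. The lower bound, $\exp(0.8\sqrt J)$ for large $J$, holds even with additive values, zero costs, and Spence-Mirrlees reservation prices. It is attained by menus that divide the goods into sections and set a quota for each. For a unit mass of additive consumers, with values and a constant unit cost in $[0,1]$, we compute in polynomial time a menu of this form whose profit is within $13J^{5/6}$ of optimal mixed bundling.

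## 1 Introduction

A central question in the study of bundling is whether a short price list can do the work of a long one. Mixed bundling (MB) prices each of the $2^J-1$ nonempty sets of goods. Cardinality bundling (CB) posts one price for each bundle size and lets the consumer pick the goods. If some goods are more popular than others, CB ignores useful information. Its natural setting is therefore a market in which consumers disagree about the goods but the goods look alike to the vendor. We study how much CB can lose in such a market.

Most work on CB supports the scheme. Hitt and Chen (2005) give conditions under which it reproduces MB, and Chu et al. (2011) find numerically that it often comes close. Chen (2026) gives distributional conditions under which it is optimal among all mechanisms. Wu, Tawarmalani, and Kannan (2019), our starting point, compute optimal CB prices when reservation prices satisfy the Spence-Mirrlees Single Crossing Property (SCP). They do not compare the resulting profit with that of MB.

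For additive consumers and zero costs, the worst case is known at two extremes. With independent and identically distributed values, MB earns at most a constant multiple of the CB profit (Li and Yao, 2013). With arbitrary asymmetric values, the results of Hart and Nisan (2019) imply that the ratio is $2^J$ up to polynomial factors. Between these lie symmetric markets with several consumer types. The closest work there is Babaioff et al. (2018), who show that CB is optimal among deterministic menus for two i.i.d. goods, but can lose a constant factor for two symmetric correlated goods. For symmetric unit-demand consumers, the worst-case gap between item prices and a uniform price is $\Theta(\log J)$ (Elmachtoub and Hamilton, 2021; Cui et al., 2026). We know of no larger gap in a symmetric market, and of no subexponential upper bound for additive consumers.

We show that the worst-case ratio in symmetric markets is $\exp(J^{1/2+o(1)})$. Symmetry thus reduces the exponent from order $J$ to roughly $\sqrt J$. Adding SCP does not change this power of $J$, although it makes the optimal CB prices easy to compute. Our two bounds differ by a factor of order $\sqrt{\ln J}$ in the exponent.

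The worst markets have many types whose values lie on very different scales, so we also study additive values in $[0,1]$ with a constant unit cost. There, up to $13J^{5/6}$ per consumer, MB is worth as much as selling bundles of *random* size. A deterministic menu of sections and quotas achieves this profit up to the same error.

## 2 Symmetric Markets: Model & Analysis

A vendor sells goods $1,\dots,J$ to consumers of types $1,\dots,I$. Type $i$ has mass $f_i>0$. A bundle of size $j$ costs $c_j$, with $c_0=0$.

Each consumer privately knows her type and her *ranking* $\pi$, a bijection from goods to ranks in which rank 1 is best. Her value for a bundle $S$ is $u_i(\pi(S))$, where $u_i(\emptyset)=0$. We assume that a better-ranked good is weakly preferred:

$$u_i(R\cup\{r\})\ge u_i(R\cup\{r'\})\qquad\text{whenever } r<r' \text{ and } r,r'\notin R. \tag{1}$$

We call such a market *symmetric* if $\pi$ is uniformly distributed within every type.

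The market is *additive* if $u_i(R)=\sum_{r\in R}a_{ir}$ with $a_{i1}\ge\dots\ge a_{iJ}\ge0$. After normalizing the masses, additive symmetric markets are exactly the finitely supported exchangeable distributions of nonnegative item values. Condition (1) also allows unit demand, capacity limits, and any increasing function of total value that vanishes at zero.

A menu assigns a price $p(S)\in\mathbb R\cup\{\infty\}$ to each bundle, with $p(\emptyset)=0$. The *margin* of $S$ is $p(S)-c_{|S|}$. Each consumer buys one surplus-maximizing bundle and, as in Wu et al. (2019), breaks ties in favor of the larger margin. Remaining ties do not affect profit. We resolve them in favor of the earliest bundle in a fixed total order $\prec$ that lists the bundles by nondecreasing price.

Let $\Pi^{MB}$ be the supremum of profit over all menus, and $\Pi^{CB}$ the supremum over menus in which $p(S)$ depends only on $|S|$. By (1), the best bundle of size $j$ is worth $w_{ij}=u_i(\{1,\dots,j\})$ to Type $i$. Hence $\Pi^{CB}$ is the value of the problem of Hitt and Chen (2005) with reservation prices $w_{ij}$. These satisfy SCP if $w_{ij}-w_{i,j-1}$ is nondecreasing in $i$ for each $j$. In an additive market, SCP says that each $a_{ir}$ is nondecreasing in $i$.

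**Example 1** Let $J$ be even and costs be zero, and take three additive types of unit mass. Type 1 values every good at 2. Type 2 values her better half of the goods at 3 each and the others at 2. Type 3 values every good at 6. SCP holds.

For unit masses, zero costs, and nondecreasing reservation prices with SCP, Wu et al. (2019, Proposition 7 of the manuscript) show that $\Pi^{CB}$ is the maximum of $\sum_i v_{ij_i}$ over $j_1\le\dots\le j_I$. Here $v_{ij}=w_{ij}-(I-i)(w_{i+1,j}-w_{ij})$. In this market,

$$v_{1j}=2(j-J/2)^+,\qquad v_{2j}=-2(j-J/2)^+,\qquad v_{3j}=6j,$$

so $\Pi^{CB}=6J$.

Now let $J=2$, and charge 2 for the first good, 3 for the second, and 8 for both. The three types pay 2, 2.5 on average, and 8. The profit of 12.5 exceeds $\Pi^{CB}=12$.

Thus the vendor can gain by distinguishing between goods that are statistically identical. Our main result bounds this gain from both sides.

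**Theorem 2**

*(i) In every symmetric market, for every integer $1\le d\le J$,*

$$\Pi^{MB}\le \exp\Big(\frac Jd+2d+\frac d2\ln\frac Jd\Big)\,\Pi^{CB}.$$

*(ii) For every $J\ge4$, there is an additive symmetric market with zero costs and SCP in which $\Pi^{CB}>0$ and*

$$\Pi^{MB}\ge\frac{5^{B}-1}{12J^5}\,\Pi^{CB},\qquad\text{where } B=\Big\lfloor \frac{J}{\lceil2\sqrt J\rceil}\Big\rfloor .$$

*Consequently, for large $J$, the supremum of $\Pi^{MB}/\Pi^{CB}$ over symmetric markets with $\Pi^{CB}>0$ lies between $\exp(0.8\sqrt J)$ and $\exp((1+o(1))\sqrt{J\ln J})$. The same is true of the supremum over additive symmetric markets with zero costs and SCP.*

The next two subsections give the steps of the argument. The proofs are in the appendix.

### 2.1 Properties of Mixed Bundling Menus

For a menu $p$, let $N_p(\pi)$ be the number of distinct bundles bought by the consumers, of all types, whose ranking is $\pi$. This number controls the advantage of the menu.

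**Proposition 3** *In a symmetric market, the profit of any menu $p$ is at most $\mathbb E[N_p(\pi)]\cdot\Pi^{CB}$.*

To bound $N_p$, we use the order of Gale (1968). Say that $T$ *dominates* $S$ under $\pi$ if there is a bijection $\varphi:S\setminus T\to T\setminus S$ with $\pi(\varphi(g))<\pi(g)$ for all $g$. Call $S$ *undominated* under $\pi$ if no $T\prec S$ dominates it. Consumers buy only undominated bundles, which leaves a counting problem.

**Lemma 4** *Let $\prec$ be any total order on the bundles, and let $m_1,\dots,m_d$ be positive integers with sum $J$. Under a uniform ranking, the expected number of undominated bundles is at most*

$$(d+1)^J\,\frac{m_1!\cdots m_d!}{J!}.$$

The proof groups the ranks into $d$ tiers and promotes each good of an undominated bundle by one tier. The resulting assignment determines both the bundle and the original tiers. Ta-Shma (2015) uses the same promotion map to prove the isolation lemma for a linear objective. Here we fix the tier sizes, which makes the map injective on all undominated bundles at once.

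### 2.2 A Construction with Sections

Fix positive integers $B$ and $m$ with $Bm\le J$, and disjoint *sections* $G_1,\dots,G_B$ of $m$ goods each. Any remaining goods are not sold. A *quota vector* $k\in\{0,\dots,m\}^B$ lets the consumer choose exactly $k_b$ goods from each $G_b$. A *section menu* is a list of quota vectors with prices.

Divide the ranks into consecutive tiers $R_1,\dots,R_B$, best first. Each has size $m$, except that $R_B$ also takes the remaining ranks. For a quota vector $k$, *Profile $k$* is the additive valuation that gives every rank in $R_b$ the value

$$t_b(k)=m(2B-b)+k_b .$$

These values are nonincreasing in $b$ and lie in $[Bm,2Bm]$. They form the gradient of

$$\Phi(k)=\sum_{b=1}^B\Big(m(2B-b)k_b+\tfrac12k_b^2\Big).$$

Given a ranking, let $X_b$ be the number of goods of $G_b$ in tiers better than $R_b$, and let $Y_b$ be the number in $R_b$. The ranking *fits* $k$ if

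$$X_b\le k_b\le X_b+Y_b\qquad\text{for all } b.$$

Informally, the consumer's marginal good in Section $b$ then lies in Tier $b$. Let $q_k$ be the probability that a uniform ranking fits $k$.

**Lemma 5** *Suppose that $k\ne k'$ and $\Phi(k)=\Phi(k')$. A consumer with Profile $k$ whose ranking fits $k$ values her best bundle with quotas $k$ at least one unit more than any bundle with quotas $k'$.*

Level sets of $\Phi$ are spheres, and we select a heavy one by the pigeonhole principle, as in Behrend (1946). The next lemma gives the total weight to be divided among them.

**Lemma 6** $\sum_k q_k\ge(1+m^2/J)^B$.

A section and a tier share about $m^2/J$ goods. Sections must therefore have size of order $\sqrt J$ for each to contribute a constant factor, which leaves room for order $\sqrt J$ sections. This explains the exponent in Theorem 2.

Finally, we place the profiles on geometrically increasing scales, a device used by Hart and Nisan (2019). The same scaling enforces SCP.

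**Proposition 7** *Let $K$ be a nonempty set of nonzero quota vectors on which $\Phi$ is constant. There is an additive symmetric market with zero costs, SCP, and $|K|$ types, in which $0<\Pi^{CB}\le4J^3$ and a section menu earns at least $\sum_{k\in K}q_k$. Each type assigns at most $B$ distinct values to the goods. For a suitable $K$,*

$$\frac{\Pi^{MB}}{\Pi^{CB}}\ge\frac{(1+m^2/J)^B-1}{12J^5}. \tag{2}$$

### 2.3 Comparative Statics

We first vary how finely consumers distinguish among goods.

**Proposition 8** *Let $1\le d\le J$. In an additive symmetric market where each type assigns at most $d$ distinct values to the goods, $\Pi^{MB}\le(J+1)^{2d}\,\Pi^{CB}$. Some such market, with zero costs and SCP, has ratio at least $(J/(4d^2))^d/(12J^5)$.*

For fixed $\epsilon>0$ and $d\to\infty$ with $d\le J^{1/2-\epsilon}$, the worst ratio is therefore $J^{\Theta(d)}$. Theorem 2 shows that this growth stops near $d=\sqrt J$.

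We next vary the number of types, allowing different types to have equal valuations. Equal masses correspond to the $I$ consumers of Wu et al. (2019). The upper bounds below are the standard guarantees of a uniform markup. Symmetry and SCP together barely improve them.

**Proposition 9** *In a symmetric market, $\Pi^{MB}\le I\,\Pi^{CB}$. With equal masses, $\Pi^{MB}\le(1+\ln I)\,\Pi^{CB}$. For all large $I$, there are additive symmetric markets with $I$ types, zero costs, and SCP that have*

*(i) $J=O((\ln I)^4)$ and ratio $\Omega(I/(\ln I)^{12})$;*

*(ii) equal masses, $J=O((\ln\ln I)^4)$, and ratio $\Omega(\ln I/(\ln\ln I)^{12})$.*

## 3 Bounded Values: Model and Analysis

Throughout this section, the market is additive and symmetric, $a_{ir}\in[0,1]$, $\sum_if_i=1$, and $c_j=cj$ with $c\in[0,1]$. We do not assume SCP.

### 3.1 Prior Related Work

In a large catalog, the law of large numbers removes much of the uncertainty within a type (Bakos and Brynjolfsson, 1999). Abdallah et al. (2021) use this to reduce CB to a multi-unit pricing problem. A vendor who may randomize can restrict attention to symmetric mechanisms that deliver better-ranked goods with higher probability (Daskalakis and Weinberg, 2012; Bikhchandani and Mishra, 2024). Such a mechanism is CB with a random bundle size, and randomization can be profitable even under single crossing (Strausz, 2006).

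Chen et al. (2019) remove randomization from mechanisms with several agents by using the other agents' private information. In our setting, the consumer's own ranking approximately plays that role.

### 3.2 Reformulation and Approximation

Let $x_{ir}$ be the probability that Type $i$ receives a bundle of size at least $r$, and let $p_i$ be her payment. With $x_{0r}=0$ and $p_0=0$ describing the outside option, CB with random sizes is the linear program

$$\begin{aligned}
\text{CBPr}:\quad \max\ \ &\sum_{i=1}^I f_i\Big(p_i-c\sum_r x_{ir}\Big)\\
\text{s.t.}\ \ &\sum_r a_{ir}x_{ir}-p_i\ge\sum_r a_{ir}x_{\ell r}-p_\ell &&1\le i\le I,\ 0\le \ell\le I,\\
&1\ge x_{i1}\ge\dots\ge x_{iJ}\ge0 &&1\le i\le I.
\end{aligned}$$

Denote its value by $\Pi^{R}$. The upper bound in the next theorem is the known symmetry reduction just described. The lower bound is our contribution.

**Theorem 10** *Under the assumptions of this section,*

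$$\Pi^{R}-13J^{5/6}\le\Pi^{MB}\le\Pi^{R}.$$

*A section menu with $\lceil J^{1/3}\rceil$ sections and at most $I$ options earns at least the lower bound. For rational data, it can be computed in polynomial time.*

The error does not depend on $I$. With equal masses and SCP, the algorithm of Wu et al. (2019) gives $\Pi^{CB}$, so the loss from CB in a given market can be computed to within $13J^{5/6}$.

**Example 11** In Example 1, consider three offers:

- all goods with probability $3/7$, at price $6J/7$;
- any half of the goods, at price $9J/7$;
- all goods, at price $30J/7$.

Type $i$ weakly prefers the $i$th offer, with surpluses $0$, $3J/14$, and $12J/7$ respectively. The profit is $45J/7$. Applying Theorem 10 after rescaling gives $\Pi^{MB}\ge(15/14-o(1))\,\Pi^{CB}$. In the section menu, the lottery becomes a fixed package of about $3J/7$ goods chosen by the vendor. A gain of about 7% thus persists in large catalogs, with only three types and values between 2 and 6.

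## 4 Conclusion

In symmetric markets where consumers rank the goods and buy one bundle, the worst-case advantage of mixed bundling over cardinality bundling is $\exp(J^{1/2+o(1)})$, with or without single crossing. The advantage comes from restricting which goods a consumer may choose, and sections with quotas suffice to attain this order of growth. With bounded additive values and a constant unit cost, such menus are also within $O(J^{5/6})$ per consumer of optimal.

We have not closed the factor of order $\sqrt{\ln J}$ between the two exponents in Theorem 2. The ratio for exchangeable valuations that do not arise from a ranking as in (1) also remains open.

## Appendix

## A Proofs

Theorem 2 is proved in A.6, after the results on which it depends.

### A.1 Proof of Proposition 3

**Proof.** Let $q(S)$ be the probability, over $\pi$, that some type with ranking $\pi$ buys $S$. Then $\sum_Sq(S)=\mathbb E[N_p(\pi)]$.

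Consider a bundle $S$ of size $j$ with finite margin $\mu>0$. Repeated use of (1) gives $u_i(\pi(S))\le w_{ij}$. Hence only types with $w_{ij}\ge p(S)$ ever buy $S$, and each does so with probability at most $q(S)$. The profit from $S$ is therefore at most

$$q(S)\cdot\mu\sum_{i:\,w_{ij}\ge p(S)}f_i .$$

The factor multiplying $q(S)$ is the profit of the CB menu that offers only size $j$, at price $p(S)$. It is at most $\Pi^{CB}$. Bundles with nonpositive margin contribute no positive profit, and $\Pi^{CB}\ge0$. Summing over $S$ completes the proof. ■

### A.2 Proof of Lemma 4

**Proof.** Divide the ranks into consecutive tiers of sizes $m_1,\dots,m_d$, best first. A ranking induces a vector $z\in\{1,\dots,d\}^J$, where $z_g$ is the tier of good $g$. This vector is uniform on the set $Z$ of vectors with exactly $m_t$ entries equal to $t$ for each $t$. We have $|Z|=J!/(m_1!\cdots m_d!)$.

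Let $P$ be the set of pairs $(z,S)$ such that $S$ is undominated under at least one ranking that induces $z$. The expectation in the lemma is at most $|P|/|Z|$. It suffices to show that the map

$$(z,S)\mapsto z-\mathbf 1_S\in\{0,\dots,d\}^J$$

is injective on $P$.

Suppose that $(z,S)$ and $(z',T)$ belong to $P$ and have the same image $y$. Fix $0\le t\le d$. A good satisfies $y_g\le t$ exactly when either $z_g\le t$, or $g\in S$ and $y_g=t$. These two cases are disjoint, so

$$|\{g\in S:y_g=t\}|=|\{g:y_g\le t\}|-(m_1+\dots+m_t).$$

The same identity holds for $T$. Thus $S$ and $T$ contain equally many goods at each value of $y$. After removing their common goods, we obtain a bijection $\varphi:S\setminus T\to T\setminus S$ that preserves $y$.

For $g\in S\setminus T$, we have $z_g=y_g+1$. Since $\varphi(g)\notin S$, we also have $z_{\varphi(g)}=y_{\varphi(g)}=y_g$. So $\varphi(g)$ lies in a strictly better tier than $g$, and $T$ dominates $S$ under every ranking that induces $z$. By the same argument, $S$ dominates $T$ under every ranking that induces $z'$.

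Now $T\prec S$ would contradict $(z,S)\in P$, and $S\prec T$ would contradict $(z',T)\in P$. Therefore $S=T$, and then $z=z'$. ■

### A.3 Proof of Lemma 5

**Proof.** Let $v(\cdot)$ be the consumer's value for bundles, and let $S$ consist of her $k_b$ best-ranked goods in each $G_b$.

Since $k_b\le X_b+Y_b$, every good in $S\cap G_b$ lies in Tier $b$ or better, and is worth at least $t_b(k)$. Since $k_b\ge X_b$, every good in $G_b\setminus S$ lies in Tier $b$ or worse, and is worth at most $t_b(k)$. Hence any bundle $T$ with quotas $k'$ satisfies

$$v(T)-v(S)\le\sum_b t_b(k)(k'_b-k_b)=\Phi(k')-\Phi(k)-\tfrac12\|k'-k\|^2=-\tfrac12\|k'-k\|^2 .$$

The sum is an integer and is negative, so it is at most $-1$. ■

### A.4 Proof of Lemma 6

**Proof.** Since $0\le X_b\le X_b+Y_b\le m$, a ranking fits exactly $\prod_b(1+Y_b)$ quota vectors. Therefore

$$\sum_kq_k=\mathbb E\prod_{b}(1+Y_b)=\sum_{U\subseteq\{1,\dots,B\}}\mathbb E\prod_{b\in U}Y_b .$$

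Write $Y_b=\sum_{g\in G_b}\sum_{r\in R_b}\mathbf 1[\pi(g)=r]$. The product over $U$ expands into at least $m^{2|U|}$ indicators. Each prescribes distinct ranks for $|U|$ distinct goods, so it has expectation $(J-|U|)!/J!\ge J^{-|U|}$. The total is at least $\sum_U(m^2/J)^{|U|}=(1+m^2/J)^B$. ■

### A.5 Proof of Proposition 7

**Proof.** Enumerate $K$ as $k^1,\dots,k^I$. Set

$$f_i=2^{-i},\qquad a_{ir}=2^i\,t_b(k^i)\quad\text{for } r\in R_b .$$

All values of Type $i$ lie in $[2^iBm,\,2^{i+1}Bm]$. Hence $a_{ir}\le a_{i+1,r}$, which is SCP. The values are positive, so $\Pi^{CB}>0$.

Consider any CB menu and any size that is sold at a positive price. Let $i$ be the lowest type that buys it. The price is at most $w_{iJ}\le2^{i+1}J^2$, and the buyers have total mass at most $2^{1-i}$. This size earns at most $4J^2$. Summing over sizes gives $\Pi^{CB}\le4J^3$.

Now offer each quota vector $k^i$ at price $2^i$. Take a consumer of Type $i$ whose ranking fits $k^i$. By Lemma 5, her own option is worth at least $2^i$ more to her than any other listed option. All prices are positive, so she strictly prefers it to each of them. Since $k^i\ne0$, it is worth at least its price, and she buys it. Other consumers pay nonnegative amounts. The profit is thus at least $\sum_i2^{-i}q_{k^i}2^i=\sum_{k\in K}q_k$.

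Finally, for $k\ne0$, the number $2\Phi(k)$ is an integer between 1 and $2\Phi(m,\dots,m)=3B^2m^2\le3J^2$. By Lemma 6, the nonzero vectors have total weight at least $(1+m^2/J)^B-1$. Some level set $K$ carries at least a $1/(3J^2)$ share of this weight, which gives (2). ■

### A.6 Proof of Theorem 2

**Proof.** (i) Fix a menu. Suppose that $T\prec S$ and that $T$ dominates $S$ under $\pi$. The bundles have the same size. Exchanging goods one at a time in (1) shows that every type values $T$ at least as much as $S$. Either $T$ is cheaper, or it has the same price and margin and comes earlier. In both cases $S$ is not bought. Hence $N_p(\pi)$ is at most the number of undominated bundles.

By Proposition 3, it remains to estimate the bound in Lemma 4. Choose the $m_t$ to differ by at most one. Using $m!\le e\sqrt m\,(m/e)^m$ and $J!\ge(J/e)^J$, the logarithm of that bound is at most

$$J\ln\Big(1+\frac1d\Big)+d+\frac12\sum_t\ln m_t+\sum_tm_t\ln\frac{m_td}{J}.$$

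The first term is at most $J/d$. By concavity, the third is at most $(d/2)\ln(J/d)$. Since $\ln x\le x-1$, the last is at most

$$\frac dJ\sum_t\Big(m_t-\frac Jd\Big)^2\le\frac{d^2}J\le d.$$

This proves (i).

(ii) Apply (2) with $m=\lceil2\sqrt J\rceil$ and $B=\lfloor J/m\rfloor$. Then $B\ge1$ and $1+m^2/J\ge5$.

For the final statement, take $d=\lceil2\sqrt{J/\ln J}\rceil$ in (i). Both $J/d$ and $(d/2)\ln(J/d)$ equal $(\frac12+o(1))\sqrt{J\ln J}$, and $2d$ is of lower order. In (ii), $B=\sqrt J/2-O(1)$ and $\frac12\ln5>0.8$. ■

### A.7 Proof of Proposition 8

**Proof.** For each type, divide the ranks into $d$ consecutive, possibly empty, tiers on which its values are constant. There are at most $(J+1)^d$ such divisions.

Fix a ranking and a division, and classify bundles by the number of goods they contain from each tier. There are at most $(J+1)^d$ classes. Bundles in one class have the same size, and the same value to any given type with this division. Such types can therefore buy only the $\prec$-first bundle of each class. Hence $N_p(\pi)\le(J+1)^{2d}$, and Proposition 3 gives the upper bound.

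For the lower bound, use (2) with $B=d$ and $m=\lfloor J/d\rfloor\ge J/(2d)$, together with $(1+x)^d-1\ge x^d$ for $x\ge0$. ■

### A.8 Proof of Proposition 9

**Proof.** Let $s_i=\max_{j\ge0}(w_{ij}-c_j)$, so that $\Pi^{MB}\le\sum_if_is_i$. For $\mu>0$, the CB prices $c_j+\mu$ on all sizes $j\ge1$ earn $\mu\sum_{i:s_i\ge\mu}f_i$. Hence $f_is_i\le\Pi^{CB}$ for each $i$. With equal masses, the $n$th largest of the numbers $f_is_i$ is at most $\Pi^{CB}/n$. Both upper bounds follow.

For (i), take $B=\lceil\log_2I\rceil$, $m=16B^3$, $J=Bm$, and $h=m/B=16B^2$. The variables $X_b$ and $X_b+Y_b$ are hypergeometric, with means $(b-1)h$ and $bh$ and variances at most $m/4$. By Chebyshev's inequality, each deviates from its mean by more than $h/4$ with probability at most $4m/h^2=1/(4B)$.

With probability at least $1/2$, none of these $2B$ deviations occurs. Consequently, $q_k\ge1/2$ whenever

$$(b-\tfrac34)h\le k_b\le(b-\tfrac14)h\qquad\text{for all } b.$$

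There are at least $(8B^2)^B$ such vectors, all nonzero. Some level set of $\Phi$ contains at least $(8B^2)^B/(3J^2)$ of them, which exceeds $2^B\ge I$ for large $I$. Choose $I$ of these as $K$. Proposition 7 gives a ratio of at least $I/(8J^3)$, where $J=16B^4$.

For (ii), use this construction with $L=\lfloor\log_2I\rfloor$ types. Replace Type $i$ by $2^{L-i}$ copies of unit mass, which multiplies all profits by $2^L$. Then add lowest types of unit mass with zero values until there are $I$ types. SCP and the ratio are preserved. ■

### A.9 Proof of Theorem 10

**Proof.** We first prove $\Pi^{MB}\le\Pi^R$. Fix a menu, and let $S_i(\pi)$ be the bundle bought by Type $i$ with ranking $\pi$. Let $p_i$ be her expected payment, and let $y_{ir}$ be the probability that she receives her good of rank $r$. Let $x_i$ be $y_i$ sorted in nonincreasing order.

For any permutation $\sigma$ of the ranks, a consumer of Type $i$ could buy $S_\ell(\sigma\circ\pi)$. Since $\sigma\circ\pi$ is uniform, this gives expected surplus $\sum_ra_{ir}y_{\ell,\sigma(r)}-p_\ell$. Choose $\sigma$ to sort $y_\ell$. The rearrangement inequality and the optimality of her choices give

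$$a_i\cdot x_i-p_i\ge a_i\cdot y_i-p_i\ge a_i\cdot x_\ell-p_\ell .$$

This also holds for $\ell=0$. Sorting does not change expected cost, so $(x,p)$ is feasible for CBPr and has the same profit as the menu.

For the lower bound, take an optimal solution $(x,p)$ of CBPr and define

$$\mu_\ell=p_\ell-c\sum_rx_{\ell r},\qquad V_{i\ell}=\sum_r(a_{ir}-c)x_{\ell r}.$$

The constraints imply $\mu_\ell\le J$ and

$$V_{ii}-\mu_i\ge V_{i\ell}-\mu_\ell. \tag{3}$$

*Quotas.* Let $B=\lceil J^{1/3}\rceil$ and $m=\lfloor J/B\rfloor\ge1$, and fix $B$ sections of size $m$. For $\omega\in[0,1]$, let $Z_\ell(\omega)=|\{r:x_{\ell r}\ge\omega\}|$. Option $\ell$ has quotas

$$k_{\ell b}=\Big\lfloor \frac mJ\,Z_\ell(b/B)\Big\rfloor .$$

Option 0 is the empty bundle. Let $\hat V_{i\ell}(\pi)$ be the value, net of cost, of the best bundle in Option $\ell$ for Type $i$ with ranking $\pi$.

*Approximation of values.* Define $n_i(\theta)=|\{r:a_{ir}>\theta\}|$ and

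$$g_i(s)=\int_0^1\min\{s,n_i(\theta)\}\,d\theta-cs,\qquad 0\le s\le J.$$

This function is 1-Lipschitz, satisfies $|g_i|\le J$, and equals $w_{ij}-cj$ at each integer $j$. Since $x_\ell$ is sorted, $V_{i\ell}=\int_0^1g_i(Z_\ell(\omega))\,d\omega$. Since $Z_\ell$ is nonincreasing with values in $[0,J]$,

$$\Big|V_{i\ell}-\frac1B\sum_bg_i(Z_\ell(b/B))\Big|\le\frac JB. \tag{4}$$

Let $n_{ib}(\theta)$ count the goods in Section $b$ that the consumer values above $\theta$. Then

$$\hat V_{i\ell}(\pi)=\sum_b\Big(\int_0^1\min\{k_{\ell b},n_{ib}(\theta)\}\,d\theta-ck_{\ell b}\Big).$$

Each $n_{ib}(\theta)$ is hypergeometric with mean $(m/J)n_i(\theta)$ and variance at most $m/4$. Replacing these variables by their means changes $\hat V_{i\ell}$ by at most

$$D_i(\pi)=\sum_b\int_0^1\Big|n_{ib}(\theta)-\frac mJn_i(\theta)\Big|\,d\theta,\qquad\text{and}\qquad\mathbb E D_i\le\frac{B\sqrt m}2 .$$

After the replacement, the $b$th term equals $(m/J)\,g_i(Jk_{\ell b}/m)$. By the Lipschitz property, it is within 1 of $(m/J)\,g_i(Z_\ell(b/B))$. Since $|m/J-1/B|\le1/J$, the latter is within 1 of $g_i(Z_\ell(b/B))/B$. Combining these bounds with (4) gives, simultaneously for all $\ell\ge0$,

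$$|\hat V_{i\ell}(\pi)-V_{i\ell}|\le e_i(\pi):=D_i(\pi)+2B+\frac JB. \tag{5}$$

Because $J^{1/3}\le B\le2J^{1/3}$ and $m\le J/B$, we have $\mathbb E e_i\le6J^{2/3}$.

*Prices.* We use the discounting argument attributed to Nisan in Balcan et al. (2008). Put $\eta=J^{-1/6}$. Offer each Option $\ell$ with $\mu_\ell>0$ at its cost plus $(1-\eta)\mu_\ell$, together with Option 0 at price zero. If options have the same quotas, the lowest price applies.

A consumer with $\mu_i\le0$ yields a margin of at least $0\ge\mu_i$. Suppose a consumer with $\mu_i>0$ chooses Option $\ell$. Then

$$\hat V_{i\ell}-(1-\eta)\mu_\ell\ge\hat V_{ii}-(1-\eta)\mu_i .$$

Together with (3) and (5), this implies $\eta(\mu_i-\mu_\ell)\le2e_i(\pi)$. Her margin is therefore

$$(1-\eta)\mu_\ell\ge\mu_i-\frac{2e_i(\pi)}\eta-\eta J .$$

Averaging over rankings and types, the menu earns at least $\Pi^R-12J^{2/3}/\eta-\eta J=\Pi^R-13J^{5/6}$.

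For rational prices, one may instead use $\eta=1/\lfloor J^{1/6}\rfloor=\lambda J^{-1/6}$, where $1\le\lambda\le2$. The bound still holds because $12/\lambda+\lambda\le13$. Solving CBPr and forming the quotas and prices then take polynomial time. ■
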